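# A Short Convergence Proof for a Corrected Multiple Subgradient Descent Bundle Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper concerns the multiple subgradient descent bundle method for unconstrained convex multiobjective optimization, in the form given in a 2014 report by Wilppu, Karmitsa and Mäkelä. The main theorem of the report asserts that the final point, or every accumulation point, is Pareto stationary. Two planar examples show that both assertions are false for the algorithm as printed. We correct the algorithm by carrying one linearization error along with the common direction, testing for sufficient decrease and adding a null step. For the corrected algorithm with zero stopping tolerance we prove both assertions, assuming only that the objectives are finite and convex. The proof uses one affine lower bound and the expansion of one square.

**Keywords:** Bundle methods, Counterexamples, Multiobjective optimization, Nonsmooth optimization, Pareto stationarity

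## 1 Introduction

A descent method for several objectives has to improve all of them at each step. For smooth objectives, the shortest convex combination of the gradients either yields such a step or certifies stationarity [1, 3]. For nonsmooth objectives this can fail, because one subgradient does not describe the local behaviour of a function.

Bundle methods [8, 13] supply the missing information through null steps. Kiwiel [6] showed that the past information can be compressed into one aggregate subgradient with its linearization error; see [2] for a recent analysis. Multiobjective bundle methods based on an improvement function appear in [7, 9]. For locally Lipschitz objectives, Gebken and Peitz [4] obtain approximate stationarity. Maleknia and Soleimani-damaneh [10] obtain stationary accumulation points under semismoothness and a bounded level set, using an outer loop that drives two tolerances to zero.

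The multiple subgradient descent bundle method (MSGDB) of Wilppu, Karmitsa and Mäkelä [12] computes a proximal bundle direction for each objective and moves along their shortest convex combination. Its convergence theorem [12, Theorem 3.5] makes two claims for finite convex objectives:

- **(A)** If the method stops, the last point is Pareto stationary.
- **(B)** If it generates infinitely many points, every accumulation point is Pareto stationary.

**Both claims are false for the algorithm in [12], so the theorem cannot be proved as printed.** We give a counterexample to each. We then prove (A) and (B) for a corrected algorithm, with no additional assumption on the objectives and with zero stopping tolerance, as in the proof in [12]. For the unchanged algorithm we prove (A) when the individual directions are negatives of subgradients at the current point, and (B) when, in addition, the objectives are differentiable at the accumulation point.

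The ingredients of the correction are classical. Aggregation and the measure $\frac12\|p\|^2+a$ come from Kiwiel's work [6], and the improvement function is used as in [7, 9]. The estimate along a segment goes back to [8, 13] and also appears in [4]. Our contribution is the counterexamples and an arrangement of these ingredients in which a single number controls stopping, descent and null steps. The proof then needs no cutting plane analysis, no limits of directions or stepsizes, and no convergence theorem for a single-objective method.

A later journal article [11] on MSGDB speaks in its abstract only of trying to form a common descent direction. Its full text was not available to us, and we make no claim about its algorithm or proof.

Section 2 fixes the notation. Section 3 contains the two algorithms and the convergence proofs, Section 4 the counterexamples, and Section 5 a summary.

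## 2 Preliminaries

We study the problem

$$\min\ \{f_1(x),\dots,f_m(x)\}\quad\text{s.t. } x\in\mathbb R^n, \tag{1}$$

where each $f_i:\mathbb R^n\to\mathbb R$ is convex. Such functions are continuous, and their subgradients are bounded on bounded sets [5, Chapters IV and VI]. At any point we can evaluate $f_i$ and one arbitrary subgradient.

A point $x$ is *weakly Pareto optimal* if no $z$ satisfies $f_i(z)<f_i(x)$ for all $i$. It is *Pareto stationary* if some convex combination of vectors $\xi_i\in\partial f_i(x)$, $i=1,\dots,m$, is zero. The *improvement function* is the continuous function

$$H(z,x)=\max_{i}\,\{f_i(z)-f_i(x)\}.$$

The following equivalence is standard.

**Theorem 2.1.** *A point $x$ is Pareto stationary if and only if it is weakly Pareto optimal, that is, if and only if $H(z,x)\ge0$ for all $z$.*

*Proof.* Since $H(x,x)=0$, the last condition says that $0$ is a subgradient of $H(\cdot,x)$ at $x$. The subdifferential of a maximum of finitely many finite convex functions is the convex hull of the subdifferentials of the active ones [5, Corollary VI.4.3.2]. At $x$ all $m$ functions are active. □

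The *linearization error* at $x$ of a subgradient $\xi\in\partial f_i(y)$ is

$$\alpha=f_i(x)-f_i(y)-\xi^T(x-y). \tag{2}$$

## 3 Methods

### 3.1 Multiple subgradient descent bundle method

We first restate the method of [12].

**Algorithm 1.** MSGDB

**Step 1** (*Initialization*). Choose $x_1$, $m_L\in(0,\frac12)$ and $\varepsilon\ge0$. Set $l=1$.

**Step 2** (*Individual directions*). For each $i$, start a bundle with one subgradient of $f_i$ at $x_l$. Write $\xi_{ij}$ for the subgradients in the bundle and $\alpha_{ij}$ for their errors at $x_l$. With a weight $u_i>0$, let $d_i$ minimize $\phi_i(d)+\frac12u_i\|d\|^2$, where $\phi_i(d)=\max_j\{\xi_{ij}^Td-\alpha_{ij}\}$. Until

$$f_i(x_l+d_i)\le f_i(x_l)+m_L\phi_i(d_i), \tag{3}$$

add a subgradient at $x_l+d_i$ to the bundle, update $u_i$ and recompute $d_i$. Put $\xi_i^*=-d_i$.

**Step 3** (*Common direction*). Find the shortest convex combination $p^*=\sum_i\lambda_i\xi_i^*$.

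**Step 4** (*Stopping criterion*). Stop if $\|p^*\|\le\varepsilon$.

**Step 5** (*Line search*). Take the largest $t>0$ such that every function $\tau\mapsto f_i(x_l-\tau p^*)$ decreases on $[0,t]$. Set $x_{l+1}=x_l-tp^*$, increase $l$ and go to Step 2.

We have settled two notational points in the way the proof in [12] requires. Each inner loop starts at the current iterate, and the stopping inequality is non-strict so that $\varepsilon=0$ makes sense. As in [12], the directions are computed in the form

$$\xi_i^*=\frac1{u_i}\sum_j\lambda_{ij}\xi_{ij},\qquad \lambda_{ij}\ge0,\qquad\sum_j\lambda_{ij}=1. \tag{4}$$

### 3.2 Corrected method

Steps 3–5 of Algorithm 1 discard the errors $\alpha_{ij}$. The correction keeps their weighted average.

**Definition 3.1.** A pair $(p,a)\in\mathbb R^n\times\mathbb R$ is a *cut at $x$* if

$$H(z,x)\ge p^T(z-x)-a\quad\text{for all } z.$$

Its *size* is $\theta(p,a)=\frac12\|p\|^2+a$.

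By the subgradient inequality, every pair $(\xi,\alpha)$ in (2) is a cut at $x$. Convex combinations of cuts at $x$ are again cuts at $x$. Taking $z=x$ gives $a\ge0$. Hence a cut of size $\theta$ has $a\le\theta$ and $\|p\|\le\sqrt{2\theta}$, so that

$$H(z,x)\ge-\sqrt{2\theta}\,\|z-x\|-\theta\quad\text{for all } z. \tag{5}$$

**Algorithm 2.** Corrected MSGDB

**Step 1** (*Initialization*). As in Algorithm 1.

**Step 2** (*Direction finding*). Perform Steps 2 and 3 of Algorithm 1 at $x=x_l$. Put any finite limit on the length of each inner loop, and keep the last $d_i$ if the limit is reached. Scale the numbers $\lambda_i\lambda_{ij}/u_i$ to numbers $\mu_{ij}$ with sum one, and set

$$(p,a)=\sum_{i,j}\mu_{ij}(\xi_{ij},\alpha_{ij}).$$

**Step 3** (*Stopping criterion*). Put $\theta=\theta(p,a)$. Stop if $\theta\le\varepsilon$.

**Step 4** (*Serious step*). Try finitely many stepsizes $t>0$, including $t=1$. If one of them satisfies

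$$H(x-tp,x)\le-m_L\theta, \tag{6}$$

set $x_{l+1}=x-tp$, increase $l$ and go to Step 2.

**Step 5** (*Null step*). Since $t=1$ failed, some $i$ satisfies $f_i(x)-f_i(x-p)<m_L\theta$. Take $\xi\in\partial f_i(x-p)$ and its error $\alpha$ at $x$. Replace $(p,a)$ by a pair of least size on the segment from $(p,a)$ to $(\xi,\alpha)$. Go to Step 3.

By (4), the vector $p$ of Step 2 is a positive multiple of $p^*$. The point that MSGDB would choose, when it exists, can therefore be tried first in Step 4, and it is kept whenever it satisfies (6). A null step costs one subgradient and the minimization of a quadratic on $[0,1]$.

**Theorem 3.2.** *Let $f_1,\dots,f_m:\mathbb R^n\to\mathbb R$ be convex, and run Algorithm 2 with $\varepsilon=0$.*

1. *If it stops at $x_l$, then $x_l$ is Pareto stationary.*
2. *If it generates an infinite sequence $\{x_l\}$, then every accumulation point is Pareto stationary.*
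3. *In the only remaining case, where it makes null steps forever at some $x_l$, that point is Pareto stationary.*

*Proof.* Every pair $(p,a)$ formed by the algorithm is a cut at the current point, so (5) always holds. By Theorem 2.1 and the continuity of $H$, it suffices to show in each case that $\theta$ is zero or tends to zero.

*Case 1.* Here $\theta=0$.

*Case 2.* Let $\theta_l$ be the size used in the serious step from $x_l$. By (6),

$$0\le m_L\theta_l\le f_1(x_l)-f_1(x_{l+1}).$$

If $\{x_l\}$ has an accumulation point, the decreasing sequence $\{f_1(x_l)\}$ converges. Hence $\theta_l\to0$.

*Case 3.* In a null step, (2) gives $\xi^Tp+\alpha=f_i(x)-f_i(x-p)<m_L\theta$. For every $s\in[0,1]$, the new size $\theta^+$ therefore satisfies

$$\begin{aligned}
\theta^+&\le\tfrac12\|p+s(\xi-p)\|^2+a+s(\alpha-a)\\
&=\theta+s\,(\xi^Tp+\alpha)-s\,(\|p\|^2+a)+\tfrac12s^2\|\xi-p\|^2\\
&\le\theta-s(1-m_L)\theta+\tfrac12s^2\|\xi-p\|^2 .
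\end{aligned} \tag{7}$$

Taking $s=0$ shows that the sizes decrease to a limit $\bar\theta\ge0$. Thus the vectors $p$ are bounded, and so are the subgradients $\xi$ taken at $x-p$, say $\frac12\|\xi-p\|^2\le M$. Passing to the limit in (7) gives $(1-m_L)\bar\theta\le sM$ for every $s\in(0,1]$. Hence $\bar\theta=0$. □

Parts 1 and 2 are claims (A) and (B). Part 3 shows that the added test cannot block progress: from every nonstationary point, a serious step is reached after finitely many null steps. The weights $u_i$ may be arbitrary positive numbers, and no level set needs to be bounded.

For $\varepsilon>0$, the argument of Case 3 shows that every series of null steps is finite. Each serious step then lowers all objectives by at least $m_L\varepsilon$. If one objective is bounded below, the algorithm thus stops at a point where (5) holds with $\theta\le\varepsilon$.

### 3.3 Restricted convergence of the unchanged method

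The usual argument for smooth steepest descent (compare [1, 3]) gives the following result for Algorithm 1 itself.

**Theorem 3.3.** *Consider a run of Algorithm 1 on problem (1), with $\varepsilon=0$, in which $\xi_i^*\in\partial f_i(x_l)$ for all $i$ at every iteration $l$. If the run stops, its last point is Pareto stationary. If it generates an infinite sequence, every accumulation point at which all $f_i$ are differentiable is Pareto stationary.*

*Proof.* The first statement is the definition of stationarity. For the second, let $x_l\to\bar x$ along a subsequence. Along it the vectors $\xi_i^*$ are bounded and their limit points are subgradients at $\bar x$, so $\xi_i^*\to\nabla f_i(\bar x)$. Along a further subsequence, $p^*$ tends to a convex combination $\bar p$ of these gradients.

Suppose that $\bar p\ne0$. The norm on the segment from $p^*$ to $\xi_i^*$ is least at $p^*$, so $\xi_i^{*T}p^*\ge\|p^*\|^2$. Hence $\nabla f_i(\bar x)^T\bar p>0$, and some $\tau>0$ satisfies

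$$f_i(\bar x-2\tau\bar p)<f_i(\bar x-\tau\bar p)<f_i(\bar x)\quad\text{for all } i.$$

Far along the subsequence, the first inequality also holds with $(x_l,p^*)$ in place of $(\bar x,\bar p)$. By convexity, all objectives then decrease along the search ray on $[0,\tau]$, so the stepsize is at least $\tau$. Since $f_1(x_l)$ decreases to $f_1(\bar x)$, we obtain the contradiction

$$f_1(\bar x)\le f_1(x_{l+1})\le f_1(x_l-\tau p^*)\to f_1(\bar x-\tau\bar p)<f_1(\bar x).\qquad\square$$

The next section shows that neither extra hypothesis can be omitted.

## 4 Counterexamples

Both examples have two objectives on $\mathbb R^2$, with coordinates $(v,w)$. We take all weights equal to $1$ and $m_L=\frac14$. Each of these choices is used in [12, Section 4].

### 4.1 Stopping at a nonstationary point

Let

$$f_1(v,w)=\max\{2v+w,\ -w-2\},\qquad f_2(v,w)=f_1(-v,w),$$

and start Algorithm 1 at the origin, where both functions vanish.

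The gradient of $f_1$ there is $(2,1)$, so the first trial direction is $d_1=(-2,-1)$, with $\phi_1(d_1)=-5$. Since $f_1(d_1)=-1>-\frac54$, test (3) fails. The second affine piece enters the bundle, after which $\phi_1=f_1$.

The next direction is $d_1=(-1,0)$. Indeed, both pieces equal $-2$ there and $-d_1=\frac12(2,1)+\frac12(0,-1)$, which is the optimality condition of the subproblem. Test (3) now reads $-2\le-\frac12$ and holds.

Thus $\xi_1^*=(1,0)$ and, by symmetry, $\xi_2^*=(-1,0)$. Hence $p^*=0$ and the algorithm stops. But $f_1(0,-1)=f_2(0,-1)=-1$, so the origin is not Pareto stationary. **Claim (A) is false.**

The step of [12] that fails here is the assertion $\xi_i^*\in\partial f_i(x_l)$. Algorithm 2 obtains $(p,a)=(0,1)$ and does not stop.

### 4.2 Convergence to a nonstationary point

This example is in the spirit of Wolfe's zigzagging example for steepest descent [13]. Let

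$$f_1(v,w)=\max\{5v-w,\ 2v+3w\},\qquad f_2(v,w)=\max\{5v+w,\ 2v-3w\}.$$

At a tie, let the subgradient returned be the gradient of the second piece.

Consider $x=c\,(4,3)$ with $c>0$. The pieces of $f_1$ both equal $17c$, and those of $f_2$ equal $23c$ and $-c$. The subgradients returned are $(2,3)$ and $(5,1)$, with squared norms $13$ and $26$. Both first trials pass (3), because $7>\frac{26}4$ and

$$f_1\big(x-(2,3)\big)=f_1(x)-7,\qquad f_2\big(x-(5,1)\big)=\max\{23c-26,\,-c-7\}\le f_2(x)-7.$$

So $\xi_1^*=(2,3)$ and $\xi_2^*=(5,1)$. Since $\|(1-s)\xi_1^*+s\xi_2^*\|^2=13+13s^2$, we get $p^*=(2,3)$. For $t\ge0$,

$$f_1(x-tp^*)=17c-7t,\qquad f_2(x-tp^*)=\max\{23c-13t,\ -c+5t\}.$$

The line search gives $t=\frac43c$, and the next point is $\frac c3(4,-3)$.

The reflection $w\mapsto-w$ interchanges the objectives and preserves the rule for ties. Starting from $(4,3)$ with any $\varepsilon<\sqrt{13}$, Algorithm 1 therefore generates

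$$x_l=3^{1-l}\big(4,\ 3(-1)^{l-1}\big)\to(0,0).$$

But $f_1(-1,0)=f_2(-1,0)=-2<0$, so the limit is not Pareto stationary. **Claim (B) is false**, even though every $\xi_i^*$ is a true subgradient and every step strictly lowers both objectives.

The proof in [12] overlooks that the stepsizes may tend to zero. Its common descent result [12, Theorem 3.4] also fails at the limit. There $\xi_1^*$ and $\xi_2^*$ are still subgradients whose negatives are descent directions for their own objectives, yet $f_2(-tp^*)=5t$ for $t\ge0$.

If Algorithm 2 tries the MSGDB stepsize and then $t=1$, it reproduces $x_2$ and $x_3$ and rejects both trials at $x_3$. One null step gives $p=(2,\frac49)$. The stepsize $t=1$ then passes (6) and leads to $(-\frac{14}9,-\frac19)$, where both objectives are negative.

Neither example relies on unbounded level sets. Adding the piece $v^2+w^2-200$ to each maximum makes all level sets compact. It leaves both runs of Algorithm 1 unchanged, since they stay in the ball of radius $11$, where this piece is inactive.

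## 5 Conclusions

The convergence theorem of [12] fails for the algorithm stated there. The stopping test ignores the linearization errors, and the line search accepts arbitrarily small progress. Theorem 3.3 recovers the claims for that algorithm under two extra hypotheses.

For the corrected algorithm with zero tolerance, both claims hold for all finite convex objectives. The proof follows the size of one cut. That size measures stationarity by (5), tends to zero along serious steps by (6) whenever an accumulation point exists, and tends to zero along an endless series of null steps by (7).
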